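# How Long Do Vanishing Gradients Last in Reinforcement Finetuning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razin et al. (2024) showed that reinforcement finetuning (RFT) stalls on an input whose reward standard deviation $\sigma$ is small. In a model where inputs do not interact, the stall lasts for time of order $\sigma^{-2}$. We ask whether the pretrain reward standard deviations still determine its length when inputs share parameters. For depth $L$ linear networks with orthonormal inputs they do: the time is $\sigma^{-2\kappa^{(L-1)/2}+o(1)}$, where $\kappa\ge1$ is an explicit statistic of the whole training set. The exponent can thus grow exponentially with depth, while supervised finetuning (SFT) needs time $O(\ln(1/\sigma))$. We also determine how much SFT on a few inputs accelerates RFT on the others. For linear models with $N$ overlapping inputs, we find a sharp transition at coherence $1/(2N)$. Below it, RFT learns every input in time polynomial in $1/\sigma$. Above it, deciding whether RFT ever learns a given input is PSPACE-hard.

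## 1 Introduction

Reinforcement finetuning (RFT) adapts a pretrained model by following the gradient of its expected reward. Razin et al. (2024) proved that an input contributes almost nothing to this gradient if its reward standard deviation $\sigma$ is small, and proposed $\sigma$ as a diagnostic. For linear models with orthonormal inputs, they showed that correcting such an input takes time $\Omega(\sigma^{-2})$ under RFT and $O(\ln(1/\sigma))$ under supervised finetuning (SFT). They also observed that SFT on $1\%$ of the inputs can make RFT much more effective.

In their theoretical model, each input has its own parameters. Its reward standard deviation changes only through its own gradient, and labeling other inputs has no effect on it. When parameters are shared, the rest of the training set keeps moving a stalled input. This raises a question:

> *Do the pretrain reward standard deviations still tell us how long a vanishing gradient will last?*

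We answer it for the two basic ways of sharing parameters: shared layers and shared features.

With shared layers, the answer is yes, but every input's standard deviation matters (Section 3). In a depth $L$ linear network whose $N$ orthonormal inputs span the input space, RFT corrects input $j$ at time
$$
\sigma_j^{-2\kappa_j^{(L-1)/2}+o(1)},\qquad \kappa_j\approx\frac{\sum_n\max\{\ln^2\sigma_n,\ln^2\sigma_j\}}{\sum_n\ln^2\sigma_n}.
$$
Learning the easier inputs enlarges the shared layers, which makes the model more confident in its remaining mistakes. The exponent can approach $2N^{(L-1)/2}$. Earlier lower bounds in terms of $\sigma$ have exponent at most two (Razin et al., 2024; 2025).

With shared features, the answer depends on the largest overlap between two inputs (Section 4). Below $1/(2N)$, the smallest reward standard deviation bounds the delay polynomially. Just above it, deciding whether the delay is finite is PSPACE-hard. Unless P = PSPACE, no efficient diagnostic can then always identify the inputs on which RFT fails, even given the weights and the data.

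Lastly, we show that in a deep network SFT on a few inputs speeds up RFT on inputs orthogonal to them (Section 5). We compute the gain and identify the best inputs to label.

**Related work:** The closest results are discussed next to ours. Appendix A gives a broader account.

## 2 Preliminaries: Finetuning a Linear Network on Two Labels

We are given unit inputs $x_1,\dots,x_N\in\mathbb R^D$ with labels $y_n\in\{\pm1\}$, and write $u_n:=y_nx_n$. A depth $L$ linear network outputs the log-odds $\langle w,x\rangle$, where $w^\top=W_L\cdots W_1$ and $W_L$ has one row. The *margin* of input $n$ is $m_n:=\langle w,u_n\rangle$. Its correct label has probability $p_n:=1/(1+e^{-m_n})$.

The correct label earns reward $1$ and the other earns $-1$. The reward standard deviation is therefore $1/\cosh(m_n/2)$, and $\sigma_n$ denotes its value under the pretrained model.

**Reinforcement finetuning:** RFT is gradient flow over $W_1,\dots,W_L$, maximizing $\Phi:=\sum_np_n$. The gradient with respect to $w$ is $\sum_ng(m_n)u_n$, where
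$$
g(m):=\frac1{2+2\cosh m},\qquad \tfrac14e^{-|m|}\le g(m)\le e^{-|m|}.\tag{1}
$$

**Supervised finetuning:** SFT on a set $I$ of inputs is gradient flow maximizing $\sum_{n\in I}\ln p_n$. By default, $I$ contains all inputs.

We denote by $t_j^{\rm RFT}$ and $t_j^{\rm SFT}$ the first times at which $m_j\ge0$. For $L=1$ and orthonormal inputs, this is the two-label case of Theorem 2 in Razin et al. (2024), up to a rescaling of time.

## 3 Depth Multiplies the Exponent of the Delay

We fix the data, depth and widths, and let the confidence of the pretrained model grow.

**Assumption 1.** The inputs are orthonormal. The pretrained networks are indexed by $R\to\infty$ and satisfy:

1. $w(0)/R\to\omega$ for a unit vector $\omega$, whose coordinates we denote by $\omega_n:=\langle\omega,u_n\rangle$;
2. $\sum_{n:\omega_n<0}\omega_n^2<1$;
3. $\|W_{l+1}^\top W_{l+1}-W_lW_l^\top\|=o(R^{2/L})$ for all $l<L$.

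The second condition holds, for example, if some $\omega_n$ is positive. The matrices in the third are conserved by gradient flow (Arora et al., 2018; Du et al., 2018). That condition therefore holds for networks pretrained by gradient flow from any fixed initialization, on any data. A network is *balanced* if these matrices vanish.

**Theorem 1.** *Under Assumption 1, let $\omega_j<0$ and define*
$$
\kappa_j:=1+\sum\nolimits_n(\omega_j^2-\omega_n^2)_+ .
$$
*Then*
$$
t_j^{\rm RFT}=\sigma_j^{-2\kappa_j^{(L-1)/2}+o(1)},\qquad t_j^{\rm SFT}=O\big(\ln(1/\sigma_j)\big).
$$

*Proof sketch (full proof in Appendix B.1).* Each margin is approximately a private increasing coordinate times a shared gain. The gain is the $(L-1)$th power of the norm of the coordinate vector. Coordinates closer to zero move exponentially faster. Hence coordinate $j$ barely moves until all smaller ones have risen to $|\omega_j|$. By then the gain has grown by the factor $\kappa_j^{(L-1)/2}$. ∎

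Since $\ln(1/\sigma_n)=R|\omega_n|/2+o(R)$, the case $D=N$ gives the formula in Section 1. For $L=1$ the exponent is $2$. In general, its supremum over $\omega$ is $2N^{(L-1)/2}$, approached as $\omega\to-u_j$.

**Easy inputs cause the additional delay:** Suppose $D=N$, a tenth of the inputs have the same $|\omega_n|$, and the rest have $\omega_n=0$. Then $\kappa_j=10$, so three layers turn $\sigma_j^{-2}$ into $\sigma_j^{-20}$. Removing the inputs with $|\omega_n|<|\omega_j|$ from the training set restores the exponent $2$.

**Normalization only halves the exponent:** GRPO (Shao et al., 2024) divides each input's gradient by its reward standard deviation. With exact expectations, this replaces $g$ by $\sqrt g/2$. The proof uses only the exponential bounds in (1), so it gives the exponent $\kappa_j^{(L-1)/2}$.

**RFT can create vanishing gradients:** A long delay does not require any pretrain standard deviation to be small. In the following example it is doubly exponential in the depth. The proof is in Appendix B.2.

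**Proposition 1.** *Take $N>32L$ orthonormal inputs and a balanced network with $w(0)=-u_1$, so that $\sigma_n>0.88$ for all $n$. Then*
$$
t_1^{\rm RFT}\ge\frac1{36}\exp\Big(\frac16\Big(\frac{N-1}4\Big)^{(L-1)/2}\Big),\qquad t_1^{\rm SFT}\le6 .
$$

## 4 Beyond a Sharp Overlap Threshold, the Outcome Is Hard to Predict

We now set $L=1$ and let the inputs overlap. Their *coherence* is $\mu:=\max_{n\ne n'}|\langle x_n,x_{n'}\rangle|$. Write $\sigma:=\min_n\sigma_n$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

*(i) If $\mu\le\frac{1-\varepsilon}{2N}$, then from every pretrained model RFT classifies all inputs correctly at all times*
$$
t\ge\big(48/(\varepsilon\sigma^4)\big)^{1/\varepsilon}.
$$

*(ii) Given rational unit inputs with $\mu\le\frac{1+\varepsilon}{2N}$, their labels, and a rational $w(0)$, it is PSPACE-hard to distinguish between two outcomes of RFT:*

- *$p_n\to1$ for every input;*
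- *input $N$ is misclassified at all times and $p_N\to0$.*

*(iii) If $\mu\le\frac{1+\varepsilon}{2N}$, then SFT reaches a model that classifies all inputs correctly within time $8N(1+\ln(4/\sigma^2))/(1-\varepsilon)$.*

*Proof sketch (full proof in Appendices B.3 and B.4).* Part (i) bounds the total push that an input receives from the others. For part (ii), most inputs form a clock with a common margin $S$. Any other input has a negligible gradient unless its absolute margin comes down to about $S$. Its accumulated gradient therefore records a running maximum of the pushes against it. We show that polynomially many running maxima can evaluate a quantified Boolean formula. The last input has margin just below $-S$ and escapes exactly when the formula is true. ∎

The hard instances are well conditioned. Their Gram matrices have eigenvalues in $[(1-\varepsilon)/2,(3+\varepsilon)/2]$, and their objectives have no stationary points.

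**Known results on permanent failure:** He et al. (2026) showed that a linear model can lose an input permanently. For sampled updates on equiangular inputs, they located the onset of such losses at the same overlap, $1/(2N)$. Theorem 2 adds a waiting time bound for every geometry below this value. It also shows that above this value, the outcome from a given pretrained model is hard to determine.

## 5 Shortening the Delay with a Few Labels

We return to deep networks. A *partial SFT phase* runs SFT on a set $I$ until all margins in $I$ are nonnegative. RFT on all inputs follows. Let $I^-:=\{n\in I:\omega_n<0\}$.

**Theorem 3.** *Under Assumption 1, let $j\notin I$ and $\omega_j<0$. The partial SFT phase takes time $O(\ln(1/\sigma_j))$. It changes the reward standard deviation of input $j$ to $\sigma_j^{\alpha+o(1)}$, where*
$$
\alpha:=\Big(1-\sum\nolimits_{n\in I^-}\omega_n^2\Big)^{(L-1)/2}.
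$$
*RFT then corrects input $j$ in time $\sigma_j^{-2\kappa_j(I)^{(L-1)/2}+o(1)}$, where*
$$
\kappa_j(I):=\kappa_j-\sum\nolimits_{n\in I^-}(\omega_n^2-\omega_j^2)_+ .
$$

The proof is in Appendix B.1. The labels carry no information about input $j$. They help because undoing a confident mistake shrinks the shared layers.

**A few labels can suffice:** Suppose $D=N$ and $1\%$ of the inputs are misclassified with ten times the common absolute margin of the rest. For $L=9$, labeling that $1\%$ reduces the exponent for every other misclassified input from $2$ to about $0.13$.

**Which inputs to label:** With a budget of $k$ labels, the best choice is the $k$ misclassified inputs of smallest reward standard deviation. It minimizes $\kappa_j(I)$ simultaneously for all inputs left unlabeled. Labeling mistakes less confident than that of input $j$ raises its reward standard deviation, yet leaves the exponent of its delay unchanged. Thus, a larger reward standard deviation after SFT does not by itself imply a smaller exponent.

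## 6 Conclusion

The reward standard deviation of an input controls the current size of its gradient. How long the gradient stays small depends on the other inputs. Under shared layers this dependence has a closed form, which also quantifies the benefit of partial SFT. Under shared features it is mild up to coherence $1/(2N)$ and computationally intractable beyond it.

### 6.1 Limitations and Future Work

Our results concern two labels, linear networks and exact gradient flow. Theorems 1 and 3 are asymptotic in the confidence of the pretrained model. The instances in Theorem 2(ii) have extremely small reward standard deviations, and we do not claim membership in PSPACE. It remains open whether hardness holds from a uniform pretrained policy, and how much of the depth effect appears in language models.

## A Related Work

**Slow optimization under policy gradient:** Mei et al. (2020) bound escape times through the initial probability of the best action. Razin et al. (2025) give a lower bound for general policies that scales as the average reward variance to the power $-1/3$. Li et al. (2021) obtain long delays from a long horizon, and Shang et al. (2026) from outputs with mediocre reward. Our setting has horizon one and two reward values, and the delay comes from other inputs.

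**Interaction between inputs:** Schaul et al. (2019) and Barakat et al. (2026) study interference between tasks or prompts. Mousavi-Hosseini and Erdogdu (2026) and He et al. (2026) analyze linear policies over fixed features. We know of no earlier formula for the delay when the representation is trained. The dynamics of balanced networks used below are due to Arora et al. (2018).

**Hardness of predicting dynamics:** Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent cycling through an adversarially ordered dataset. Our flow has no data order to exploit. Running maxima are one-dimensional Skorokhod reflections, and Gamarnik and Katz (2015) showed that general Skorokhod problems can simulate computation. Evaluating a quantified formula along a succinctly described list of assignments is familiar from model checking (Markey and Schnoebelen, 2003).

## B Deferred Proofs

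Auxiliary notation is local to each subsection unless stated otherwise.

### B.1 Proof of Theorems 1 and 3

Write $w=Rr^{L-1}c$ with $r=\|c\|$, which determines $c\in\mathbb R^D$. In either phase, the gradient with respect to $w$ is $\sum_nq_nu_n$ with $q_n\ge0$. In RFT, $q_n=g(m_n)$. In SFT, $q_n=1-p_n$ for $n\in I$ and $q_n=0$ otherwise. Define nondecreasing coordinates by
$$
z_n(0)=\omega_n,\qquad \dot z_n=R^{1-2/L}r^{L-1}q_n.\tag{2}
$$
Let $\omega_\perp$ be the component of $\omega$ orthogonal to the inputs, and let $r_0^2:=1-\sum_{n:\omega_n<0}\omega_n^2>0$.

**Lemma 1.** *Uniformly over times at which all $z_n\le3$, we have $c=\omega_\perp+\sum_nz_nu_n+o(1)$.*

*Proof.* Put $V_l:=R^{-1/L}W_l$. The chain rule gives
$$
\frac{\dot w}R=R^{1-2/L}\mathcal K\sum_nq_nu_n,\qquad \mathcal K:=\sum_{l=1}^L\|V_L\cdots V_{l+1}\|^2\,(V_{l-1}\cdots V_1)^\top(V_{l-1}\cdots V_1).
$$
Also $\dot w/R=r^{L-1}\mathcal P\dot c$, where $\mathcal P:=\mathrm{Id}+(L-1)cc^\top/r^2$. Hence
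$$
\dot c=(\mathrm{Id}+E)\sum\nolimits_n\dot z_nu_n,\qquad E:=r^{2-2L}\mathcal P^{-1}\mathcal K-\mathrm{Id}.\tag{3}
$$
The matrix $E$ is a continuous function of $V=(V_l)_l$ on $\{r>0\}$. In a nonzero balanced network, the layers have rank one, aligned singular vectors and the common singular value $r>0$. There $\mathcal K=r^{2L-2}\mathcal P$, so $E=0$.

By conservation and Assumption 1, the imbalance of $V$ is $o(1)$ at all times. We claim that $E=o(1)$ uniformly while $r\in[r_0/2,\,2+3\sqrt N]$. Take any sequence of networks with $r$ in this interval and imbalance tending to zero. It is bounded, since otherwise normalizing it would give, in the limit, a nonzero balanced network whose product is zero. Its limit points are balanced, so $E\to0$ along it.

Since $c(0)\to\omega$, integrating (3) gives the asserted formula with error at most $o(1)+4N\sup\|E\|$. The main term has norm in $[r_0,1+3\sqrt N]$. Thus, for large $R$, the norm $r$ cannot leave the interval above while all $z_n\le3$. ∎

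Consequently,
$$
m_n=Rr^{L-1}(z_n+o(1)),\qquad r^2=\|\omega_\perp\|^2+\sum\nolimits_nz_n^2+o(1),\qquad r\ge r_0/2.\tag{4}
$$
Fix a small $\delta>0$ and take $R$ large. Constants in $O(\cdot)$ depend only on $N$, $L$ and $\omega$. The estimates below keep every $z_n\le1+O(\delta)$, so by continuity (4) applies throughout.

**The SFT phase.** Until the phase ends, some $k\in I$ has $m_k<0$, and hence $z_k\le\delta$ and $q_k\ge1/2$. Whenever $z_n\ge\delta$, (4) gives $q_n\le\delta/2$. At such times,
$$
\dot z_n\le\delta\sum\nolimits_{k\in I:\,z_k\le\delta}\dot z_k.
$$
The sum on the right has total integral at most $2N$. Therefore $z_n\le\max\{\omega_n,\delta\}+2N\delta$.

The same sum is at least $\frac12R^{1-2/L}(r_0/2)^{L-1}$. So the phase ends within time $O(R^{2/L-1})=O(R)$. Taking $I$ to be all inputs proves the SFT bound in Theorem 1.

At the end of the phase, $z_n\ge\max\{\omega_n,-\delta\}$ for $n\in I$, while $z_n=\omega_n$ for $n\notin I$. Thus $z_n=\zeta_n+O(\delta)$, where $\zeta_n=0$ for $n\in I^-$ and $\zeta_n=\omega_n$ otherwise. Since $\delta$ is arbitrary, (4) gives $m_j=R\omega_j(\alpha+o(1))$. This proves the claim about the reward standard deviation.

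**The RFT phase.** Let $\beta:=|\omega_j|$ and
$$
K:=\|\omega_\perp\|^2+\sum\nolimits_n\max\{\zeta_n^2,\beta^2\}=\kappa_j(I).
$$
We follow the flow while $z_j$ rises from $-\beta$ to $\delta$. By (4), $m_j$ first reaches zero while $z_j\in[-\delta,\delta]$. By (1) and (4),
$$
|z_n|\ge|z_k|+\delta\quad\Longrightarrow\quad\dot z_n\le\delta\dot z_k.\tag{5}
$$

*Upper bound.* We have $|z_j|\le\beta$, and $z_j$ travels a distance of at most $2$. By (5), each $z_n$ travels at most $2\delta$ while $|z_n|\ge\beta+\delta$. As $z_n$ is nondecreasing, $|z_n|\le\max\{|\zeta_n|,\beta\}+O(\delta)$. Hence $r^2\le K+O(\delta)$, and (1), (2) and (4) give
$$
\dot z_j\ge\exp\big(-R(\beta K^{(L-1)/2}+O(\delta))\big).
$$
The time until $z_j=\delta$ is at most twice the reciprocal of this speed.

*Lower bound.* Consider the period in which $z_j$ rises from $-\beta$ to $-\beta+3N\delta$. Call a coordinate *active* if $|z_n|\le\beta-(3N+1)\delta$. Each coordinate travels at most $2$ while active. By (5), $z_j$ therefore advances by at most $2N\delta$ at times when some coordinate is active. It must cover the remaining $N\delta$ when none is.

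At those times $|z_n|\ge\beta-O(\delta)$ for every $n$. Moreover, a coordinate that began the phase with $|z_n|>\beta+3\delta$ has moved by at most $2\delta$. Hence $r^2\ge K-O(\delta)$ and
$$
\dot z_j\le\exp\big(-R(\beta K^{(L-1)/2}-O(\delta))\big).
$$
The period lasts at least $N\delta$ times the reciprocal of this speed.

Letting $R\to\infty$ and then $\delta\to0$, the logarithm of the correction time is $R(\beta K^{(L-1)/2}+o(1))$. Since $\ln(1/\sigma_j)=R(\beta/2+o(1))$, Theorem 3 follows. The case $I=\emptyset$ completes Theorem 1. ∎

### B.2 Proof of Proposition 1

Use (2) and (3) with $R=1$ and $E=0$. By symmetry, $c=-(1-x)u_1+z\sum_{n>1}u_n$, with $x(0)=z(0)=0$. Let $\Gamma:=r^{L-1}$, where $r^2=(1-x)^2+(N-1)z^2$. Input $1$ is corrected when $x=1$.

Under RFT, $\dot x=\Gamma g(\Gamma(1-x))$ and $\dot z=\Gamma g(\Gamma z)$. While $x,z\le1/2$ we have $\dot z\ge\dot x$, so $z\ge1/2$ once $x\ge1/2$. For $x\in[1/2,2/3]$ this gives $\Gamma\ge((N-1)/4)^{(L-1)/2}$ and
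$$
\dot x\le\Gamma e^{-\Gamma/3}\le6e^{-\Gamma/6}.
$$
The interval has length $1/6$, which yields the lower bound.

Under SFT, use the clock $d\tau=\Gamma\,dt$. While $x\le1$ we have $dx/d\tau\in[1/2,1]$. So input $1$ is corrected by $\tau=2$, and $dr/d\tau\ge-1$ until then. When $r\le1$, we have $dz/d\tau\ge1/(1+e)>1/4$. If also $z\ge4/(N-1)$, then
$$
r\frac{dr}{d\tau}=-(1-x)\frac{dx}{d\tau}+(N-1)z\frac{dz}{d\tau}\ge0.
$$
The $\tau$-time spent with $r\le1$ and $z<4/(N-1)$ is at most $16/(N-1)$. Thus $r\ge1-16/(N-1)\ge1-1/(2L)$, so $\Gamma\ge1/e$ and $t_1^{\rm SFT}\le2e<6$. ∎

### B.3 Proof of Theorem 2, Parts (i) and (iii)

Let $G$ be the Gram matrix of the $u_n$. For $L=1$, RFT takes the form
$$
m=m(0)+Ga,\qquad \dot a_n=g(m_n),\qquad a(0)=0.\tag{6}
$$
Put $c:=\max_n|m_n(0)|$, so that $e^c\le4/\sigma^2$.

**Part (i).** The absolute off-diagonal row sums of $G$ are at most $\rho:=(1-\varepsilon)/2$. Fix $t$, and let $A:=\max_na_n(t)$ and $E:=c+\rho A$. On $[0,t]$ we have $m_n\ge a_n-E$, hence $\dot a_n\le e^{E-a_n}$. Integration gives $A\le E+\ln(1+t)$, which rearranges to
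$$
(1+\varepsilon)E\le2c+(1-\varepsilon)\ln(1+t).
$$

Suppose $m_n(t)\le0$, so that $a_n(t)\le E$. Over any subinterval of $[0,t]$, the other inputs lower $m_n$ by at most $\rho A$. Hence $|m_n|\le E$ on all of $[0,t]$, and $a_n(t)\ge te^{-E}/4$. It follows that
$$
t\le4Ee^E\le\tfrac2\varepsilon e^{(1+\varepsilon)E}\le\tfrac2\varepsilon e^{2c}(1+t)^{1-\varepsilon}.
$$
Thus $(1+t)^\varepsilon\le3e^{2c}/\varepsilon\le48/(\varepsilon\sigma^4)$, as required.

**Part (iii).** By Gershgorin's theorem, $\lambda_{\min}(G)\ge(1-\varepsilon)/2$. The nonnegative loss $-\sum_n\ln p_n$ starts below $N(1+c)$. It decreases at rate $q^\top Gq$, where $q_n=1-p_n$. This rate is at least $(1-\varepsilon)/8$ while any input is misclassified. ∎

### B.4 Proof of Theorem 2, Part (ii)

We first evaluate a formula using running maxima, and then simulate these by RFT.

#### B.4.1 Evaluating a Formula with Running Maxima

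For a continuous $f$ on $[0,\infty)$, define its *record* by $\mathcal Mf(s):=\max\{0,\max_{s'\le s}f(s')\}$. A *record circuit* is a list of functions
$$
f_k(s)=-b_k+d_ks+\sum\nolimits_{l<k}c_{kl}\,\mathcal Mf_l(s),\qquad k=1,\dots,J,
$$
with rational coefficients and $b_k\ge0$.

**Lemma 2.** *From a quantified Boolean formula, one can compute in polynomial time a record circuit and an integer $T\ge1$ such that, with $\nu:=1/(2+2T)$:*

- *if the formula is false, then $f_J(s)=-\nu(1+s)$ for all $s$;*
- *if it is true, then $f_J(T)=\nu(1+T)$.*

*Proof.* We may take the formula to be $\exists\xi_q\forall\xi_{q-1}\cdots\forall\xi_1\,\psi$, with $q$ even and $\psi$ a circuit of NOR gates. Define $v_0:=\psi$ and $v_k:=\exists\xi_k\,\neg v_{k-1}$. The value of the formula is $v_q$.

Let $P$ be a power of two exceeding $q+2$ plus the number of NOR gates, and set $T:=2^qP$. Divide $[0,T]$ into $2^q$ *slots*, each made of $P$ unit *ticks*. Slots are numbered from zero, and the binary digits of a slot's number give an assignment, with $\xi_1$ least significant.

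A *signal* is a linear combination of $s$ and records already built. We may take the record of any signal minus a nonnegative constant. Until the last step, we work on $[0,T]$.

*Step 1: clocks.* For a power of two $p\le T$ and an integer $0\le i\le p$, let $C_{p,i}(s)$ be the measure of $\{s'\le s:s'\bmod p\ge i\}$. Then $C_{T,i}=\mathcal M(s-i)$. Given $U:=C_{2p,p}$, we have
$$
C_{p,i}=\mathcal M\big(U-\tfrac ip(s-U)\big)+\mathcal M\big(s-U-\tfrac ipU-i\big).
$$
To see this, consider a period of length $2p$. The first argument falls by $i$ during the first half and has slope one during the second. It sets new records during the last $p-i$ units of the second half. The second argument starts $i$ below its record and does the same in the first half.

The *staircase* $Q_{p,i}:=C_{p,i-1}-C_{p,i}$ rises by one during tick $i$ of each period $p$, and is otherwise constant. For $2\le i\le P$, the *pulse* $\Pi_i:=Q_{P,1}-Q_{P,i}$ rises to one in the first tick of each slot and returns to zero in tick $i$.

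*Step 2: variables.* In each slot, $U_k:=C_{2^kP,\,2^{k-1}P}$ has slope $\xi_k$. Let $f:=2(s-Q_{P,1})-U_k$. Its slope is $-\xi_k$ in the first tick and $2-\xi_k$ in the others. Hence $\mathcal Mf-f=\xi_k\Pi_2$.

*Step 3: latches.* Let $W$ be a signal equal to $\Pi_2$ in selected slots and zero elsewhere. Call its pulses *probes*. Let $X\ge0$ be a signal and $Q$ a staircase. Suppose that $W=X=0$ while $Q$ rises. Suppose also that each probe is either *free* ($X=0$ throughout it) or *blocked* ($X\ge W$ throughout it). Define the *latch*
$$
Y:=\mathcal M(W-X+Q)-Q .
$$
Between rises of $Q$, the latch is zero until the first free probe. It follows that probe up to one and stays there. During the next rise of $Q$, it falls linearly to zero, or stays zero if no probe was free. This follows by induction over the rises, since each one ends with the record equal to $Q$.

*Step 4: gates.* Suppose the inputs of a NOR gate are represented by signals $\chi_l\Pi_{i_l}$, where $\chi_l\in\{0,1\}$ is the input's value in the current slot. Take $X$ to be their sum, $W=\Pi_2$, and $Q=Q_{P,i}$ with $i=1+\max_li_l$. The latch equals the value of the gate times $\Pi_i$. Processing all gates gives $Y_0=v_0\Pi_{i_0}$ for some $i_0\le P-q$.

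*Step 5: quantifiers.* A *$k$-block* is an aligned run of $2^k$ slots, on which $v_k$ is constant. We build $Y_k\ge0$ so that, on each $k$-block:

- if $v_k=0$, then $Y_k=0$ throughout;
- if $v_k=1$, then $Y_k\ge\Pi_2$ in the last slot;
- $Y_k=0$ after tick $i_0+k$ of the last slot.

These properties hold for $k=0$. Given $Y_{k-1}$, let $Y_k$ be the latch with $X=Y_{k-1}$, a probe in the last slot of each $(k-1)$-block, and a staircase rising in tick $i_0+k$ of the last slot of each $k$-block. The probe signal is a difference of two staircases from Step 1. A probe is free exactly when $v_{k-1}=0$, and is blocked otherwise. So $Y_k$ has the three properties.

*Step 6: output.* The record $\mathcal MY_q$ vanishes on $[0,T]$ if the formula is false, and equals one at $T$ if it is true. Replace $s$ everywhere above by the signal $\min\{s,T\}=s-\mathcal M(s-T)$, which freezes the construction after $T$. Finally, set $f_J:=\mathcal MY_q-\nu(1+s)$. We used polynomially many records, with coefficients of polynomial bit length. ∎

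#### B.4.2 The Finetuning Instance

Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Take the circuit from Lemma 2, and assume without loss of generality that $\varepsilon$ is rational. Let $A\ge2$ be an integer bounding the absolute values of the coefficients. Set
$$
n:=1+\lceil2(J+1)/\varepsilon\rceil,\qquad N:=n+J,\qquad \Lambda:=(5AJ)^J,
$$
$$
\eta:=\frac{\varepsilon\nu}{100NJ\Lambda^2},\qquad X:=\eta^{-J-1},\qquad M:=X^2 .
$$
All of these have polynomial bit length.

There are $n$ *clock inputs* and $J$ *circuit inputs*. We index the latter by $k=1,\dots,J$, with $J$ serving as the distinguished last input. Let $\lambda_k:=1$ for $k<J$ and $\lambda_J:=-1$. Define
$$
\ell_k:=\lambda_k(1-\eta^kd_k),\qquad h_k:=1-\frac{\ell_k^2}{2n}\in[\tfrac12,1].
$$
Let $H$ be the symmetric matrix with $H_{kk}=h_k$ and $H_{kl}=-\lambda_k\eta^{k-l}c_{kl}h_l$ for $l<k$. The Gram matrix $G$ has unit diagonal and the following entries:

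| Pair of inputs | Inner product |
|---|---|
| Two distinct clock inputs | $-1/(2(n-1))$ |
| A clock input and circuit input $k$ | $\ell_k/(2n)$ |
| Circuit inputs $k$ and $l$ | $H_{kl}+\ell_k\ell_l/(2n)$ |

Clock inputs have initial margin $M$. Circuit input $k$ has initial margin $\lambda_kM(1+\eta^kb_k)$.

Since $N/(n-1)\le1+\varepsilon/2$ and $\eta A\le\varepsilon/(100N)$, all off-diagonal entries are at most $(1+\varepsilon)/(2N)$ in absolute value. In particular, $G$ is positive definite.

To obtain rational inputs, factor $G=C\Delta C^\top$ over the rationals, with $\Delta$ diagonal and positive. An entry $i/i'=ii'/i'^2$ of $\Delta$ is a sum of polynomially many rational squares, by the binary expansion of $ii'$. This gives a rational $U$ with $G=UU^\top$. Use its rows as inputs, with labels $+1$ and $w(0)=U^\top G^{-1}m(0)$.

#### B.4.3 RFT Follows the Circuit

By symmetry in (6), the clock inputs share a margin $S$ and a value $\tau$ of $a$, with $\dot\tau=g(S)$. Then
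$$
S=M+\frac\tau2+\frac1{2n}\sum_k\ell_ka_k,\qquad m_k=m_k(0)+\ell_k(S-M)+\sum_lH_{kl}a_l.
$$
The gap $\gamma_k:=m_k-\lambda_kS$ therefore satisfies
$$
\gamma_k=\lambda_k\eta^k\big(Mb_k-d_k(S-M)\big)+\sum\nolimits_lH_{kl}a_l.\tag{7}
$$
Introduce the increasing quantities
$$
s:=\frac\tau{2M},\qquad B_k:=\frac{h_ka_k}{M\eta^k},\qquad Z:=1+s+\sum_kB_k,
$$
and use $s$ as the time variable. We have $|S/M-1-s|\le\eta Z$, and (7) becomes
$$
\gamma_k=M\eta^k(B_k-\lambda_kF_k),\qquad F_k=-b_k+d_ks+\sum_{l<k}c_{kl}B_l+e_k.\tag{8}
$$
The error $e_k$ consists of $d_k(S/M-1-s)$ and the terms $\pm\eta^{2(l-k)}c_{lk}(h_k/h_l)B_l$ for $l>k$. Thus $|e_k|\le3A\eta Z$.

Let $\bar t\le\infty$ be the first time at which $\gamma_J=\ln(2N)$ or $S=M/2$. The next three steps hold up to $\bar t$.

*Step 1: $\gamma_k\ge0$ for all $k<J$.* These inequalities hold initially. While they hold, $\dot a_k\le\dot\tau$ for $k<J$. By (1), $\dot a_J\le4e^{\gamma_J}\dot\tau\le8N\dot\tau$. Consequently $|\dot S|\le9N\dot\tau$. If $\gamma_k=0$ for some $k<J$, then $\dot a_k=\dot\tau$, and (7) gives
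$$
\dot\gamma_k\ge\big(\tfrac12-9NA\eta-8NJA\eta\big)\dot\tau>0.
$$
So the inequalities persist.

*Step 2: $B_k$ tracks a record.* Let $k<J$. By Step 1, $B_k\ge F_k$. Since $B_k$ is nonnegative and increasing, $B_k\ge\mathcal MF_k$. Whenever $B_k\ge F_k+\eta$, (8) gives $\gamma_k\ge X$, and so
$$
\frac{dB_k}{ds}=\frac{2h_k}{\eta^k}\cdot\frac{g(m_k)}{g(S)}\le8\eta^{-J}e^{-X}\le\eta.
$$
Fix $s$, and integrate from the last moment at which $B_k\le\mathcal MF_k(s)+\eta$. This yields
$$
0\le B_k-\mathcal MF_k\le\eta(1+s)\le\eta Z.
$$
For the last input, $\gamma_J\le\ln(2N)$ and (8) give $B_J\le|F_J|+1$.

*Step 3: errors stay small.* Let $E_k(s):=\max_{s'\le s}|F_k(s')-f_k(s')|$. Since $\mathcal M$ is nonexpansive in the supremum norm,
$$
E_k\le3A\eta Z+A\sum\nolimits_{l<k}(E_l+\eta Z).
$$
Induction on $k$ gives $E_k+\eta Z\le\Lambda\eta Z$, and likewise $|f_k|\le\Lambda(1+s)$. By Step 2, every $B_k\le2\Lambda(1+s)+\Lambda\eta Z$. Summing over $k$ and using $J\Lambda\eta\le1/2$, we get $Z\le6J\Lambda(1+s)$. Hence
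$$
|F_J-f_J|\le\tfrac\nu2(1+s),\qquad S\ge\tfrac78M.\tag{9}
$$
In particular, if $\bar t$ is finite, then $\gamma_J(\bar t)=\ln(2N)$.

#### B.4.4 Reading the Answer

Since $\dot\Phi\ge\lambda_{\min}(G)\sum_ig(m_i)^2$ and $\Phi$ is bounded, each $g(m_i)^2$ is integrable over time. It is also Lipschitz in time, so it tends to zero. Therefore every $p_i$ tends to $0$ or $1$, and $\Phi$ increases to an integer. We also use that $M\eta^J\nu/2\ge X$.

**The formula is false.** By (8) and (9), $\gamma_J\le a_J-X(1+s)$ up to $\bar t$. By (1), $da_J/ds\le8Me^{\gamma_J}$. Integrating,
$$
1-e^{-a_J}\le8Me^{-X}/X=8Xe^{-X}\le\tfrac12.
$$
Thus $a_J\le\ln2$ and $\gamma_J<0$, so $\bar t=\infty$. It follows that $m_J<-S<0$ at all times, and $p_J\to0$.

**The formula is true.** Suppose $\bar t=\infty$. If $\tau$ were bounded, then $S$ would be bounded because $|\dot S|\le9N\dot\tau$. Then $\dot\tau=g(S)$ would be bounded away from zero, which is impossible. Hence $s$ reaches $T$. At that moment, (8) and (9) give $\gamma_J\ge M\eta^JF_J\ge X>\ln(2N)$, a contradiction.

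So $\bar t$ is finite. At time $\bar t$ we have $m_J=\ln(2N)-S\le0$, and therefore $p_J\ge e^{m_J}/2=Ne^{-S}$. Every other input has margin at least $S$, and so has error probability at most $e^{-S}$. Hence $\Phi(\bar t)>N-1$. As $\Phi$ increases to an integer, its limit is $N$, and every $p_i\to1$. ∎
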